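# UNIFORM DECISION RULE BOUNDS FOR STOCHASTIC BILEVEL PROGRAMS: A RANGE CRITERION AND A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which objectives of the leader and the follower the decision rule bounds of Yanıkoğlu and Kuhn converge uniformly over all constraint systems. The two players have cost vectors $V\xi$ and $C\xi$ with $V,C\neq0$, second-stage costs are bounded by 1, and the $s$ random parameters have a density on a polytope that is bounded above and away from zero. We prove that uniform convergence is possible if and only if $\operatorname{range}V\subseteq\operatorname{range}C$. In this case a single lifting of dimension $N$ achieves the gap $O(N^{-2/(3s)})$, whatever the number and conditioning of the constraints. This is the cube root of the single-level rate, and it is sharp for suitable $C$ and $V$. Localizing the multiplier of the follower's optimality constraint improves the gap to $O(N^{-1/s}\log^2N)$. Unless the two cost vectors are parallel in every scenario, no bounds based on $N$ generalized moments have a worst-case gap of smaller order than $N^{-1/s}$.

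**Key words.** bilevel programming, stochastic programming, decision rules, error bounds, moment problems

## 1. Introduction.

In a two-stage stochastic bilevel program a *leader* commits to a decision $x\in\mathcal X\subseteq\{0,1\}^d$ before a random vector $\xi\in\mathbb R^k$ with distribution $\mathbb P$ is observed. A *follower* then minimizes $c(\xi)^\top y$ over the polytope
$$Y_x(\xi)=\{y\in\mathbb R^n: Ay\le b_x(\xi)\},$$
and the leader pays $q^\top x+v(\xi)^\top y$. The data are linear, that is, $c(\xi)=C\xi$, $v(\xi)=V\xi$ and $b_x(\xi)=B_x\xi$, where $B_x$ is affine in $x$. Let $f_x^-(\xi)$ and $f_x^+(\xi)$ be the smallest and the largest value of $v(\xi)^\top y$ over the follower's optimal solutions. The optimistic and the pessimistic leader solve
$$\min_{x\in\mathcal X}\ q^\top x+\mathbb E[f^-_x(\xi)]\tag{$\mathcal O$}$$
and
$$\min_{x\in\mathcal X}\ q^\top x+\mathbb E[f^+_x(\xi)],\tag{$\mathcal P$}$$
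respectively. Yanıkoğlu and Kuhn [16] associate with any *lifting*, that is, any suitable family of $N$ basis functions for decision rules, two mixed-integer linear programs (MILPs) $\mathcal{LO}^l$ and $\mathcal{LP}^u$ with
$$\min\mathcal{LO}^l\le\min\mathcal O\le\min\mathcal P\le\min\mathcal{LP}^u .$$
The gap between these bounds becomes known only after both MILPs have been solved. One would prefer to choose the lifting in advance and be sure that it is good enough.

The matrices $C$ and $V$ describe the players' conflict of interest, while $A$ and $B_x$ describe what the follower can do. This suggests the following question. *For which conflicts of interest can the decision rules be chosen without looking at the constraints, and how many basis functions are then needed?* The answer hinges on the *range condition*
$$\operatorname{range}V\subseteq\operatorname{range}C,\qquad\text{or equivalently}\qquad V=CM\ \text{ for some }M\in\mathbb R^{k\times k}.\tag{R}$$
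It says that two plans which cost the follower the same in every scenario also cost the leader the same in every scenario. The players' interests need not be aligned.

**Example 1.** *The follower routes a flow $y$ through a network with travel times $w$ and tolls $\pi$, where $w$ and $\pi$ are linearly independent. The leader decides which roads to open and collects the tolls, so $v(\xi)=-\pi$. Let $\xi=(1,\zeta)$ with $\zeta$ uniform on $[1,2]$, and let demands and capacities depend on $\zeta$. If the follower's price sensitivity is random, say $c(\xi)=w+\zeta\pi$, then (R) holds with $M=-\mathbf e_2\mathbf e_1^\top$. If it is fixed, say $c(\xi)=w+\pi$, then (R) fails.*

Primal and dual decision rule bounds originate in [10], and their lifted versions in [8]. The bilevel bounds of [16] were adapted to moment ambiguity in [9]. Other work on stochastic bilevel linear programs concerns regularity and stability [4], or the geometry and complexity of models with random follower costs [3, 13]. To our knowledge, no a priori estimate of the gap between the bounds of [16] has been published. Error estimates for penalizing the follower's suboptimality are available [5, 11], but they rest on error bounds for the follower's problem. For linear programs the constants in such error bounds depend on the constraints and can be arbitrarily large.

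For single-level programs, Frauendorfer's barycentric bounds [6] exploit that the recourse function is concave in the costs and convex in the right-hand side; see [12] for a survey. We borrow this saddle structure and the use of barycentric interpolation. We also borrow the refinement towards the boundary of a polytope from the entropy theory of convex functions [7], and the use of bump functions for lower bounds from the theory of widths [14].

Assume that there are $s=k-1$ random parameters whose density on a polytope is bounded above and away from zero, that second-stage costs are bounded by 1, and that $C,V\ne0$. We obtain the following results.

- Some sequence of liftings closes the gap uniformly over all constraint systems if and only if (R) holds. This remains true if the follower's response is required to be almost surely unique (Corollary 6.2).
- Under (R), a lifting that depends only on the support achieves the gap $O(\|M\|N^{-2/(3s)})$. The constant does not depend on $A$, $B_x$ or the numbers of variables and constraints (Theorem 4.2). For a suitable pair $(C,V)$, not even liftings tailored to the instance have a better worst-case order (Theorem 4.4).
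- The bounds of [16] price the follower's suboptimality with one scalar multiplier. Under (R), one multiplier per region yields MILPs with gap $O(\|M\|N^{-1/s}\log^2N)$ (Theorem 5.1).
- Every pair $(C,V)$ falls into one of three explicit classes. The best worst-case gap attainable from $N$ generalized moments has order $N^{-2/s}$, $N^{-1/s}$ (up to logarithms) or $1$, respectively (Theorem 6.1).

The main obstacle is that the same random parameters drive the costs and the right-hand sides, so the follower's optimal cost is neither convex nor concave in $\xi$. We overcome it with a cancellation that bounds the follower's average sensitivity to cost perturbations by boundary terms.

We first fix the assumptions and restate the bounds of [16] (Section 2). We then estimate the gap on one cell (Section 3) and on the whole support (Section 4). After introducing local multipliers (Section 5), we determine the limits of all moment-based bounds (Section 6).

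*Notation.* We write $\mathbf e_i$ for the standard basis vectors and $\alpha_+=\max\{\alpha,0\}$. The relation $\alpha\lesssim\beta$ means $\alpha\le K\beta$ for a constant $K$ that depends only on the support and the density bounds in Assumption 1. In Section 6 the constant may also depend on $C$ and $V$. We write $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$. Integrals and volumes refer to the $s$-dimensional Lebesgue measure.

## 2. Preliminary Results and Assumptions.

Two assumptions are in force throughout.

**Assumption 1** (Distribution). *The vector $\xi=(1,\zeta)$ is supported on $\Xi=\{1\}\times Z$, where $Z\subset\mathbb R^s$, $s\geq1$, is a polytope with non-empty interior. It has a density $\rho$ with $0<\underline\rho\le\rho\le\overline\rho<\infty$ on $\Xi$.*

Only our negative results use $\underline\rho$. We equip $\mathbb R^k$ with the norm $\|\cdot\|$ whose unit ball is $\operatorname{conv}(\Xi\cup-\Xi)$, and $\|M\|$ is the induced operator norm.

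**Assumption 2** (Bounded Recourse). *For all $x\in\mathcal X$ and $\xi\in\Xi$ the set $Y_x(\xi)$ is non-empty and bounded. Moreover, $|c(\eta)^\top y|\le1$ and $|v(\eta)^\top y|\le1$ for all $y\in Y_x(\xi)$ and $\eta\in\Xi$.*

The first part is the recourse assumption of [16], and the second fixes the monetary unit. For given $C$ and $V$, we call $(\mathcal X,q,A,B_x)$ an *admissible instance* if Assumption 2 holds. We write $z_x(\xi)$ for the follower's optimal cost.

As in [16, § 5], a *lifting of dimension $N$* consists of three objects:

- a Lipschitz map $L:\Xi\to\mathbb R^N$ with linearly independent components and $L_1=1$;
- a matrix $R$ with $RL(\xi)=\xi$;
- a polytope $\Xi'\subseteq\{\xi':\xi'_1=1\}$ with $L(\Xi)\subseteq\Xi'$ and $R\,\Xi'=\Xi$.

Given a lifting, define
$$
\begin{array}{rl}
U_x(V)=\displaystyle\inf_{\lambda\ge0,\,P,\,Y}&\mathbb E\big[b_x(\xi)^\top PL(\xi)+c(\xi)^\top YL(\xi)\big]\\
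\text{s.t.}&A^\top P\xi'+\lambda CR\xi'=VR\xi',\quad P\xi'\ge0,\quad AY\xi'\le\lambda B_xR\xi'\qquad\forall\xi'\in\Xi'.
\end{array}\tag{2.1}
$$
We identify $P$ and $Y$ with the decision rules $p=PL$ and $y=YL$, and we often suppress the argument $\xi$.

**Proposition 2.1** (Symmetric Form of the Bounds).

*(i) We have*
$$\min\mathcal{LP}^u=\min_{x\in\mathcal X}\ q^\top x+U_x(V)\qquad\text{and}\qquad\min\mathcal{LO}^l=\min_{x\in\mathcal X}\ q^\top x-U_x(-V).$$

*(ii) If $(\lambda,p,y)$ is feasible in (2.1), then everywhere on $\Xi$*
$$c^\top y\ge\lambda z_x\qquad\text{and}\qquad b_x^\top p+\lambda z_x\ \ge\ \max_{y'\in Y_x(\xi)}\big\{v^\top y'-\lambda(c^\top y'-z_x)\big\}\ \ge\ f_x^+.\tag{2.2}$$

This restates the constructions of [16], and its proof is given in Appendix A. Part (i) implies that
$$\min\mathcal{LP}^u-\min\mathcal{LO}^l\le\max_{x\in\mathcal X}\ \{U_x(V)+U_x(-V)\}.\tag{2.3}$$

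A *barycentric system* of size $N$ on a polytope $D\subseteq\Xi$ consists of nodes $\xi^1,\dots,\xi^N\in D$ and Lipschitz functions $\beta_j\ge0$ with $\sum_j\beta_j(\xi)\xi^j=\xi$ on $D$. In particular, $\sum_j\beta_j=1$. Such a system induces a lifting of $D$. Indeed, take $L=\beta$ and $R\beta=\sum_j\beta_j\xi^j$, and let $\Xi'$ be the intersection of the standard simplex with the linear span of $\beta(D)$. On this span we use linear coordinates, the first of which is the sum of all entries. The lifting has dimension at most $N$, and $\Xi'$ has at most $N$ facets.

## 3. Error Bounds for a Single Cell.

In this section $V=CM$ with $\|M\|\le1$. We fix $x$ and drop it from the notation. The bound on $v$ in Assumption 2 is not used.

### 3.1. Sensitivity of the Follower.

We decouple the two roles of the random vector by setting
$$Q(\eta,\xi)=\min\{(C\eta)^\top y:y\in Y(\xi)\},\qquad\eta\in\mathbb R^k,\ \xi\in\Xi.$$
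This function is convex in $\xi$. In $\eta$ it is concave, positively homogeneous and 1-Lipschitz. Therefore the second difference
$$\Delta(\xi,w)=2Q(\xi,\xi)-Q(\xi+w,\xi)-Q(\xi-w,\xi)$$
is even and convex in $w$, and it satisfies
$$0\le\Delta(\xi,w)\le2\|w\|\qquad\text{and}\qquad\Delta(\xi,h\xi)=0\quad\text{for }0\le h\le1.\tag{3.1}$$

A *cell* is an $s$-dimensional parallelepiped $D=\xi^0+\sum_{i=1}^s[0,1]a_i\subseteq\Xi$ such that $D\pm a_i\subseteq\Xi$ for every $i$. We say that $D$ has *thickness* $\ell\in(0,1]$ if, for every $\xi\in D$, the set $\operatorname{conv}\{\pm\xi,\pm a_1,\dots,\pm a_s\}$ contains the ball of radius $\ell$ around the origin. For $r\in\mathbb N$, let $G_r$ be the grid of all points $\xi^0+\sum_i(j_i/r)a_i$ with $j_i\in\{0,\dots,r\}$.

At a single point, $\Delta(\xi,w)$ can be of order $\|w\|$. The next lemma shows that its grid average is of second order, regardless of the constraints.

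**Lemma 3.1** (Cancellation). *For every cell, every $i$ and every $h\in\{1/r,2/r,\dots,1\}$ we have*
$$\sum_{\xi\in G_r}\Delta(\xi,ha_i)\le4h^2\,r\,(r+1)^{s-1}.$$

*Proof.* For $\xi,\xi'\in\Xi$ set $H(\xi,\xi')=Q(\xi,\xi')-Q(\xi',\xi)$. This function is antisymmetric, bounded by 2, and convex in $\xi'$. As $H(\xi,\xi)=0$, we have
$$H(\xi,\xi\pm ha_i)\le h\,H(\xi,\xi\pm a_i)\le2h\qquad\forall\xi\in D.$$
Convexity of $Q(\xi,\cdot)$ gives $2Q(\xi,\xi)\le Q(\xi,\xi+ha_i)+Q(\xi,\xi-ha_i)$, and hence
$$\Delta(\xi,ha_i)\le H(\xi,\xi+ha_i)+H(\xi,\xi-ha_i).$$
Sum this inequality over $G_r$. By antisymmetry, all terms whose two arguments lie in $G_r$ cancel. On each of the $(r+1)^{s-1}$ grid lines parallel to $a_i$ there remain $2hr$ terms, and each is at most $2h$. ■

The function $H$ is a finite-difference relative of the monotone operator that Rockafellar [15] attaches to a saddle function.

### 3.2. Interpolated Decision Rules.

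Consider a barycentric system on a polytope $D\subseteq\Xi$, and let $0<t\le1$. For each node choose *nodal data*
$$y_j\in Y(\xi^j)\qquad\text{and}\qquad p_j^\pm\ge0\quad\text{with}\quad A^\top p_j^\pm=-C(\xi^j\mp tM\xi^j).$$
Then
$$\lambda=\frac1t,\qquad p^\pm=\frac1t\sum_j\beta_jp_j^\pm,\qquad y=\frac1t\sum_j\beta_jy_j$$
satisfy the constraints of (2.1) for $\pm V$ at every point $\beta$ of the standard simplex. The two integrands in (2.1) add up to
$$g=\frac1t\sum_j\beta_jg_j,\qquad\text{where}\qquad g_j(\xi)=b(\xi)^\top(p_j^++p_j^-)+2c(\xi)^\top y_j.\tag{3.2}$$
By (2.2) we have $g\ge f^+-f^-\ge0$ on $D$. Each $g_j$ is linear on $\mathbb R^k$. For any $\xi\in\Xi$ and $y'\in Y(\xi)$ it satisfies
$$g_j(\xi)\ge-2c(\xi^j)^\top y'+2c(\xi)^\top y_j\ge-4.\tag{3.3}$$

**Lemma 3.2** (Local Gap).

*(i) Let $D$ be a cell of thickness $\ell$, and let the $\beta_j$ be the piecewise multilinear hat functions of $G_r$. The nodal data can be chosen such that*
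$$\int_Dg\ \lesssim\ \operatorname{vol}(D)\Big(\frac1{tr^2}+\min\Big\{1,\frac t{\ell^2}\Big\}\Big).$$
*If $M=0$, the second term can be omitted.*

*(ii) Let the $\beta_j$ be the piecewise linear hat functions of a fixed triangulation of $\Xi$. The nodal data can be chosen such that $g\lesssim1/t$ on $\Xi$.*

*Proof.* Linear programming duality gives
$$Q(\eta,\xi)=\max\{-b(\xi)^\top p:A^\top p=-C\eta,\ p\ge0\}.$$

For (i), let $y_j$ be primal optimal for $Q(\xi^j,\xi^j)$, and let $p_j^\pm$ be dual optimal for $Q(\xi^j\mp tM\xi^j,\xi^j)$. Then
$$g_j(\xi^j)=\Delta(\xi^j,tM\xi^j)\in[0,2t].$$
Applying (3.3) at $\xi^j\pm a_i$ shows that $|g_j(a_i)|\le6$. Thus $g_j\le g_j(\xi^j)+6s/r$ on the support of $\beta_j$.

Every hat function has integral at most $\operatorname{vol}(D)r^{-s}$. At an interior node, $\beta_j$ is symmetric about $\xi^j$, so that $\int_D\beta_jg_j=g_j(\xi^j)\int_D\beta_j$. There are at most $2s(r+1)^{s-1}$ boundary nodes. It follows that
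$$\frac t{\operatorname{vol}(D)}\int_Dg\ \lesssim\ r^{-2}+S,\qquad\text{where}\qquad S=r^{-s}\sum_{\xi\in G_r}\Delta(\xi,tM\xi).$$

We have $S=0$ if $M=0$, and $S\lesssim t$ in any case. This proves the claim for $t>\ell$, where the minimum equals 1.

For $t\le\ell$ set $h=\lceil rt/\ell\rceil/r\le1$. Since $\|tM\xi\|\le t\le h\ell$, the vector $tM\xi$ is a convex combination of $\pm h\xi$ and $\pm ha_1,\dots,\pm ha_s$. By convexity and (3.1), $\Delta(\xi,tM\xi)\le\sum_i\Delta(\xi,ha_i)$. Lemma 3.1 now yields
$$S\lesssim h^2\lesssim t^2/\ell^2+r^{-2}.$$
Together with $S\lesssim t$, this proves (i).

For (ii), fix $\xi^\circ$ in the relative interior of $\Xi$. Take any $y_j\in Y(\xi^j)$, and let $p_j^\pm$ be dual optimal for $Q(\xi^j\mp tM\xi^j,\xi^\circ)$. Then $g_j(\xi^\circ)\le6$. As $g_j$ is linear and at least $-4$ on $\Xi$, it is bounded on $\Xi$ by a constant that depends only on $\Xi$ and $\xi^\circ$. ■

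## 4. Uniform Decision Rule Bounds for Bilevel Programs.

We now glue the local rules together and then show that the resulting rate is sharp. Cells must shrink towards the boundary of $\Xi$, beyond which the follower's problem may be infeasible. For an integer vector $\nu$ write $|\nu|=\sum_i\nu_i$ and $\nu_{\max}=\max_i\nu_i$.

**Lemma 4.1** (Dyadic Cover). *Up to a null set, $\Xi$ is a countable union of cells, each of which has a type $\nu\in\{2,3,\dots\}^s$. The number of cells of any one type is $\lesssim1$. A cell $D$ of type $\nu$ has volume $\lesssim2^{-|\nu|}$ and thickness $\ell_D\gtrsim2^{-\nu_{\max}}$.*

*Proof.* Consider a simplex with vertices $u_0,\dots,u_s$ and a point in it with barycentric coordinates $\theta_0,\dots,\theta_s$, labeled so that $\theta_0>0$. The parallelepiped
$$u_0+\sum_{i=1}^s[0,\theta_i+\theta_0/s]\,(u_i-u_0)$$
lies in the simplex and is a relative neighborhood of that point. By compactness and triangulation, $\Xi$ is thus a finite union of parallelepipeds.

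Identify each of them affinely with $[0,1]^s$. Cover $(0,1)$ by the intervals $[2^{-j},2^{1-j}]$, $j\ge2$, and their reflections about $1/2$. Each interval stays in $[0,1]$ when shifted by its own length in either direction. A product of such intervals with lengths $2^{-\nu_i}$ is therefore a cell, to which we assign the type $\nu$. The bounds on number and volume are clear.

The edges of a parent parallelepiped and any $\xi\in\Xi$ form a basis of $\mathbb R^k$. By compactness, their symmetric convex hull contains a ball whose radius is independent of $\xi$. Passing to the edges of the cell shrinks this radius by at most the factor $2^{-\nu_{\max}}$. ■

Let $\mathcal D$ be a finite family of cells, and let $\delta_D$ be the distance to the complement of $D$ in $\{1\}\times\mathbb R^s$. For $\varepsilon>0$ set
$$\chi_D=\frac{\delta_D}{\varepsilon+\sum_{D'\in\mathcal D}\delta_{D'}}\qquad\text{and}\qquad\chi_0=1-\sum_{D\in\mathcal D}\chi_D.\tag{4.1}$$
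These weights are non-negative and Lipschitz, and $\chi_D$ vanishes outside $D$. As $\varepsilon\downarrow0$, the integral $\int_\Xi\chi_0$ converges to the volume not covered by $\mathcal D$.

**Theorem 4.2** (Uniform Gap). *For every sufficiently large $N$ there is a lifting of dimension at most $N$, depending only on $\Xi$ and $N$, such that*
$$\min\mathcal{LP}^u-\min\mathcal{LO}^l\ \lesssim\ \|M\|\,N^{-2/(3s)}$$
*for all $n$, $C$, $M$ and all admissible instances with $V=CM$. The lifted support has at most $N$ facets.*

*Proof.* As $U_x$ is positively homogeneous and $U_x(0)=0$, it suffices to bound the right-hand side of (2.3) for $\|M\|=1$.

Fix $r\in\mathbb N$. Let $\mathcal D$ consist of the cells from Lemma 4.1 with $2^{|\nu|}\le r^4$, and set $r_D=\lceil r2^{-|\nu|/4}\rceil$. The discarded cells have total volume
$$\lesssim r^{-2}\sum_\nu2^{-|\nu|/2}\lesssim r^{-2}.$$
We can thus choose $\varepsilon$ in (4.1) such that $\int_\Xi\chi_0\lesssim r^{-2}$.

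For each $D\in\mathcal D$, multiply the hat functions of its grid $G_{r_D}$ by $\chi_D$. Multiply the hat functions of a fixed triangulation of $\Xi$ by $\chi_0$. All these products, with their original nodes, form a barycentric system on $\Xi$ of size
$$\lesssim\ 1+\sum_{D\in\mathcal D}(r_D+1)^s\ \lesssim\ 1+r^s\sum_\nu2^{-s|\nu|/4}\ \lesssim\ r^s.$$

For a given $x$, choose the nodal data as in Lemma 3.2 with a common $t$. The function (3.2) of the combined system is the weighted sum of the local ones, which are non-negative. Hence
$$
\begin{aligned}
U_x(V)+U_x(-V)\ \le\ \mathbb E[g]\ &\lesssim\ \frac1{tr^2}+\sum_{D\in\mathcal D}\operatorname{vol}(D)\Big(\frac1{tr_D^2}+\min\Big\{1,\frac t{\ell_D^2}\Big\}\Big)\\
&\lesssim\ \frac1{tr^2}\Big(1+\sum_\nu2^{-|\nu|/2}\Big)+\sum_{j\ge2}2^{-j}\min\{1,4^jt\}\\
&\lesssim\ \frac1{tr^2}+\sqrt t.
\end{aligned}\tag{4.2}
$$
In the second line we set $j=\nu_{\max}$ and summed over the other components of $\nu$. In the third line we split the series at $4^j=1/t$. Taking $t=r^{-4/3}$ and a suitable $r\asymp N^{1/s}$ completes the proof. ■

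Any minimizer of $\mathcal{LP}^u$ is optimal in $\mathcal P$ up to the same error.

**Remark 1.** *Run the same construction with $M=0$, $t=1$ and $p^+=p^-=p$. It yields decision rules with $-b_x^\top p\le z_x\le c^\top y$ and $\mathbb E[c^\top y+b_x^\top p]\lesssim N^{-2/s}$. This is the single-level rate, which is sharp by Theorem 6.1(i) below. Theorem 4.2 guarantees its cube root.*

Our lower bounds use a standard device [14]. Fix a cube $T\subseteq Z$ and a non-zero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^s$. Divide $T$ into $J=r^s$ equal subcubes, and let $\psi_j$ be the rescaled copy of $\psi$ on the $j$-th one. For $\theta\in[-1,1]^J$ set $\Theta_\theta=\sum_j\theta_j\psi_j$. Then $|\Theta_\theta|\le1$, and the first and second derivatives of $\Theta_\theta$ are $O(r)$ and $O(r^2)$, uniformly in $\theta$.

**Lemma 4.3.** *Let $\mathcal G$ be a space of integrable functions on $\Xi$ with $\dim\mathcal G\le J/2$. There exist $\theta\in[-1,1]^J$ and $\sigma\in\{-1,1\}^J$ with*
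$$\int\Theta_\theta\,g=0\quad\forall g\in\mathcal G,\qquad\Theta_\theta\Theta_\sigma\ge0,\qquad\int\Theta_\theta\Theta_\sigma\ge\tfrac12\operatorname{vol}(T)\int\psi^2 .$$

*Proof.* The first condition imposes at most $J/2$ homogeneous equations on $\theta\in[-1,1]^J$. A vertex $\theta$ of the resulting polytope has at least $J/2$ entries equal to $\pm1$. Choose $\sigma$ with $\sigma_j\theta_j=|\theta_j|$. ■

We also need to *merge* finitely many constraint systems $Y_\sigma(\xi)$ into one instance. To do so, let $\mathcal X$ consist of the unit vectors $\mathbf e_\sigma$ and stack all constraint matrices. For $x=\mathbf e_\sigma$, give the rows of the other systems a constant right-hand side that makes them redundant. We then write $\sigma$ in place of $x=\mathbf e_\sigma$.

**Theorem 4.4** (Sharpness of the Cube Root). *Let $\tau$ be a linear form that is non-negative on $\Xi$ and whose zero set in $\Xi$ is a facet. Let $n=2$, $c(\xi)=(1,\tau(\xi))$ and $v(\xi)=(0,-1)$. Then (R) holds, and for every $N\ge k$ there is an admissible instance on which every lifting of dimension at most $N$ satisfies*
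$$\min\mathcal O-\min\mathcal{LO}^l\ \gtrsim\ N^{-2/(3s)}.$$

*Proof.* Condition (R) holds because $C$ has rank $2=n$. Let $r$ be the least integer with $r^s\ge4N+2$, and set $\ell=r^{-2/3}$. For a small constant $\kappa>0$, the functions
$$\tfrac12\big(\ell u+1-\tau/\ell\big)_+^2-\ell u+\zeta^\top\zeta+\kappa r^{-2}\Theta_\sigma(\zeta),\qquad\sigma\in\{-1,1\}^J,$$
are jointly convex in $(u,\zeta)\in[0,1]\times Z$ and bounded uniformly in $r$ and $\sigma$. Approximate each of them within $\varepsilon$ by a maximum $\varphi_\sigma$ of finitely many affine functions. The tolerance $\varepsilon$ will be small in terms of $r$ and independent of the lifting. For a large constant $K$ define
$$Y_\sigma(\xi)=\{(\alpha,u):0\le u\le1,\ \varphi_\sigma(u,\zeta)\le\alpha\le K\},$$
and merge these systems with $q=0$. Shrinking all feasible sets by a constant factor enforces Assumption 2 and scales all optimal values by that factor, so we ignore this step.

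At $\alpha=\varphi_\sigma(u,\zeta)$, the follower's cost is within $\varepsilon$ of $\Phi(u,\xi)+\zeta^\top\zeta+\kappa r^{-2}\Theta_\sigma$, where
$$\Phi(u,\xi)=\tfrac12\big(\ell u+1-\tau/\ell\big)_+^2+(\tau-\ell)u,\qquad\partial_u\Phi=\max\{\ell^2u,\ \tau-\ell\}.$$
Thus $\Phi(u,\xi)-\Phi(0,\xi)\ge\ell^2u^2/2$, with equality on the layer $\{\tau\le\ell\}$. For $\varepsilon\le\ell^2/4$ this has three consequences.

(a) Every optimal response has $u\le2\sqrt\varepsilon/\ell$, so $\min\mathcal O\ge-2\sqrt\varepsilon/\ell$.

(b) On the layer, a feasible point with $u=1$ costs the follower at most $z_\sigma+\ell^2$.

(c) The function $z_\sigma$ is within $\varepsilon$ of $\Phi(0,\cdot)+\zeta^\top\zeta+\kappa r^{-2}\Theta_\sigma$.

Now take any lifting of dimension at most $N$. Apply Lemma 4.3 to the span of all $L_i$, all $\tau L_i$ and $\Phi(0,\cdot)+\zeta^\top\zeta$ to obtain $\theta$ and $\sigma$. Let $(\lambda,p,y)$ be feasible in the problem defining $U_\sigma(-V)$.

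By (2.2), the function $b_\sigma^\top p+\lambda z_\sigma$ is non-negative. By (b), it is at least $1-\lambda\ell^2$ on the layer, which has probability $\gtrsim\ell$. Therefore
$$\mathbb E[b_\sigma^\top p+\lambda z_\sigma]\ \gtrsim\ \ell\,(1-\lambda\ell^2)_+.$$
Next, $c^\top y$ lies in the chosen span and satisfies $c^\top y\ge\lambda z_\sigma$. Using $|\Theta_\theta|\le1$ and (c), we find for small $\varepsilon$ that
$$\mathbb E[c^\top y-\lambda z_\sigma]\ \ge\ \underline\rho\int\Theta_\theta\,(\lambda z_\sigma-c^\top y)\ =\ \underline\rho\,\lambda\int\Theta_\theta z_\sigma\ \gtrsim\ \lambda r^{-2}=\lambda\ell^3.$$
Add the two estimates. Since $(1-\lambda\ell^2)_++\lambda\ell^2\ge1$, we obtain
$$-\min\mathcal{LO}^l\ \ge\ U_\sigma(-V)\ \gtrsim\ \ell\ \asymp\ N^{-2/(3s)}.$$
The claim now follows from (a) if $\varepsilon$ is small enough. ■

The leader's variables serve only to defeat tailored liftings. Against a lifting fixed in advance, a single system $Y_\sigma$ suffices. Replacing $V$ by $-V$ then gives the same lower bound on $\min\mathcal{LP}^u-\min\mathcal P$.

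## 5. Extension to Local Multipliers.

The last proof locates the loss. In a thin boundary layer the follower is almost indifferent, which calls for a large multiplier $\lambda$. A large $\lambda$, however, amplifies the approximation error on all of $\Xi$. We therefore let $\lambda$ vary from region to region.

A *localized scheme* consists of finitely many $s$-dimensional polytopes $D_i\subseteq\Xi$, a lifting of each $D_i$, and Borel weights $\chi_i\ge0$ with $\sum_i\chi_i=1$. Each $\chi_i$ vanishes outside $D_i$ and is positive in its relative interior. The *dimension* of the scheme is the sum of the dimensions of its liftings.

Let $U^i_x(V)$ be the optimal value of (2.1) for the lifting of $D_i$, with the integrand multiplied by $\chi_i$. Each of these problems has its own multiplier. We define
$$\overline F=\min_{x\in\mathcal X}\ q^\top x+\sum_iU_x^i(V)\qquad\text{and}\qquad\underline F=\min_{x\in\mathcal X}\ q^\top x-\sum_iU^i_x(-V).$$

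Up to the factor $\mathbb E[\chi_i]$, the $i$-th term is the bound of [16] for the distribution with density proportional to $\chi_i\rho$. Proposition 2.1 applies to this distribution, as its proof does not use the density bounds. Hence $\overline F$ and $\underline F$ are optimal values of MILPs that consist of one block of the type derived in [16] per region. The blocks are coupled only through $x$, and no new binary variables arise.

**Theorem 5.1** (Local Multipliers). *Every localized scheme satisfies $\underline F\le\min\mathcal O\le\min\mathcal P\le\overline F$. For every sufficiently large $N$ there is a localized scheme of dimension at most $N$, depending only on $\Xi$ and $N$, such that*
$$\overline F-\underline F\ \lesssim\ \|M\|\,N^{-1/s}\log^2N$$
*for all $n$, $C$, $M$ and all admissible instances with $V=CM$.*

*Proof.* The first claim follows by applying (2.2) for $\pm V$ on each $D_i$, multiplying by $\chi_i$ and summing.

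For the second claim, assume again that $\|M\|=1$, and let $r\ge4$. Let $\mathcal D$ consist of the cells from Lemma 4.1 with $2^{\nu_{\max}}\le r$. There are $\lesssim\log^sr$ of them. The remaining cells have total volume $\lesssim1/r$, so the weights (4.1) can be chosen with $\int_\Xi\chi_0\lesssim1/r$.

As regions take the cells $D\in\mathcal D$, each with weight $\chi_D$ and the grid $G_r$, together with $\Xi$ itself, with weight $\chi_0$ and a fixed triangulation. The dimension of this scheme is $\lesssim(r\log r)^s$.

Apply Lemma 3.2(i) on $D$ with $t=\ell_D/r$, and Lemma 3.2(ii) on $\Xi$ with $t=1$. For every $x$ we obtain
$$\sum_i\big(U^i_x(V)+U^i_x(-V)\big)\ \lesssim\ \frac1r+\sum_{D\in\mathcal D}\frac{\operatorname{vol}(D)}{r\,\ell_D}\ \lesssim\ \frac1r+\frac1r\sum_{\nu:\,2^{\nu_{\max}}\le r}2^{\nu_{\max}-|\nu|}\ \lesssim\ \frac{\log r}r.$$
The last step holds because each value of $\nu_{\max}$ contributes at most $s$ to the sum. As in (2.3), the left-hand side, maximized over $x$, bounds $\overline F-\underline F$. It remains to take a suitable $r\asymp N^{1/s}/\log N$. ■

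## 6. Limits of Moment-Based Bounds.

All bounds considered so far depend on $\mathbb P$ only through finitely many generalized moments. We now determine what any method with this property can achieve, whatever its computational cost.

Let $\mathcal G$ be a space of bounded Borel functions on $\Xi$. Let $\mathcal M(\mathcal G)$ be the set of distributions $\mathbb Q$ on $\Xi$ that have a density and give each $g\in\mathcal G$ the same expectation as $\mathbb P$. The *moment gap* of an instance $I$ is
$$\operatorname{gap}(I,\mathcal G)=\sup_{\mathbb Q\in\mathcal M(\mathcal G)}\min\mathcal P(\mathbb Q)-\inf_{\mathbb Q\in\mathcal M(\mathcal G)}\min\mathcal O(\mathbb Q),$$
where $\mathcal O(\mathbb Q)$ and $\mathcal P(\mathbb Q)$ are the leader's problems under $\mathbb Q$. No valid pair of bounds that uses only the support and these moments can have a smaller gap.

Suppose that for each $x$ there are $\underline g_x,\overline g_x\in\mathcal G$ with $\underline g_x\le f_x^-\le f^+_x\le\overline g_x$ almost everywhere. Then
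$$\operatorname{gap}(I,\mathcal G)\ \le\ \min_x\{q^\top x+\mathbb E[\overline g_x]\}-\min_x\{q^\top x+\mathbb E[\underline g_x]\}.\tag{6.1}$$
The integrands of a lifting or a localized scheme of dimension $N$ lie in a space $\mathcal G$ of dimension at most $kN$ that does not depend on the instance. By (2.2) and (6.1), the gap of the resulting bounds is at least $\operatorname{gap}(I,\mathcal G)$.

We call an admissible instance *unambiguous* if, for each $x$, the follower's optimal solution is almost surely unique. Define
$$\gamma_N(C,V)=\sup_{I\text{ unambiguous}}\ \inf_{\dim\mathcal G\le N}\operatorname{gap}(I,\mathcal G).$$
Here the moments may be tailored to the instance, and optimism and pessimism coincide.

**Theorem 6.1** (Trichotomy). *Let $C,V\ne0$. Exactly one of the following cases occurs, and the estimates hold for all sufficiently large $N$.*

*(i) The vectors $c(\xi)$ and $v(\xi)$ are linearly dependent for every $\xi\in\Xi$. Then (R) holds, and $\gamma_N(C,V)\asymp N^{-2/s}$.*

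*(ii) They are linearly independent for some $\xi\in\Xi$, and (R) holds. Then*
$$N^{-1/s}\ \lesssim\ \gamma_N(C,V)\ \lesssim\ N^{-1/s}\log^2N.$$

*(iii) Condition (R) fails. Then $\gamma_N(C,V)\asymp1$.*

*The upper bounds hold for all admissible instances, with a space $\mathcal G$ that does not depend on the instance.*

*Proof.* *Step 1: Upper bounds.* In case (iii), Assumption 2 bounds every moment gap by 2. In case (ii) we use Theorem 5.1.

In case (i), the $2\times2$ minors of $(C\xi,V\xi)$ are quadratic forms that vanish on $\Xi$, and hence on $\mathbb R^k$. Thus $V\xi=\mu(\xi)C\xi$ for some scalar $\mu(\xi)$ whenever $\xi\notin\ker C$. Such $\xi$ span $\mathbb R^k$, so (R) holds.

If $C\xi$ and $C\xi'$ are independent, then evaluating at $\xi+\xi'$ gives $\mu(\xi)=\mu(\xi')$. So $V$ is a non-zero multiple of $C$ if $C$ has rank at least 2. If $C$ has rank 1, then $c(\xi)$ and $v(\xi)$ are products of one fixed vector with two non-zero linear forms.

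In either situation $\Xi$ splits into at most four $s$-dimensional polytopes, in whose relative interiors $\mu$ has a constant non-zero sign. On each of them, $f^-_x=f_x^+=\pm\min\{\pm v^\top y:y\in Y_x(\xi)\}$ almost everywhere, with the sign of $\mu$. Apply Remark 1 to each polytope with the cost matrix $\pm V$ in place of $C$. By (6.1), this gives the upper bound.

*Step 2: A family of followers.* Take $a,a'\in\mathbb R^n$ with $C^\top a\ne0$. Let $\varphi$ be a smooth convex function on $[-1,1]\times Z$ that is strictly convex in its first argument and satisfies $|\varphi|<K$. Consider the feasible sets
$$Y(\xi)=\{\alpha a+ua':\ |u|\le1,\ |\alpha|\le K-\varphi(u,\zeta)\}.\tag{6.2}$$
Almost everywhere we have $c^\top a\ne0$. There the follower chooses the unique minimizer $u$ of
$$\varphi(u,\zeta)+u\,\frac{c^\top a'}{|c^\top a|},$$
and the leader's second-stage cost is
$$f=\operatorname{sign}(c^\top a)\,(\varphi(u,\zeta)-K)\,v^\top a+u\,v^\top a'.$$

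If $\varphi$ is replaced by a uniformly close maximum of finitely many affine functions, then the graph of (6.2) is a projection of a polyhedron. It therefore has the form $Ay\le B\xi$.

The minimizer $u$ can now fail to be unique only where $-c^\top a'/|c^\top a|$ equals the $u$-slope of an affine piece. This random variable has at most countably many atoms. A small perturbation of the slopes thus makes the response almost surely unique.

As the approximation error tends to zero, the minimizers converge almost everywhere. By bounded convergence, the leader's cost converges to $f$ in $L^1$.

*Step 3: Oscillating costs.* Set $\epsilon=r^{-2}$, $r^{-1}$ and $1$ in cases (i), (ii) and (iii), respectively. In each case we choose $a$, $a'$, a cube $T$ and functions $\varphi_\sigma$, $\sigma\in\{-1,1\}^J$, whose leader costs satisfy
$$f_\sigma=f_0+\epsilon\,w_\sigma\Theta_\sigma+o(\epsilon)\qquad\text{as }r\to\infty,\tag{6.3}$$
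uniformly in $\xi$ and $\sigma$. Here $f_0$ does not depend on $\sigma$, and $w_\sigma\gtrsim1$ on $T$. The vectors, the cube and the bound $K$ will not depend on $r$ or $\sigma$. Below, $\kappa\in(0,1)$ is a sufficiently small constant.

In case (i), let $a'=0$. As $C,V\ne0$, we can choose $a$ and a closed cube $T$ on which $c^\top a>0$ and $v^\top a\ne0$. Set
$$\varphi_\sigma=u^2+\zeta^\top\zeta\pm\kappa r^{-2}\Theta_\sigma,$$
with the sign of $v^\top a$ on $T$. Then the follower chooses $u=0$, and (6.3) holds with $w_\sigma=\kappa|v^\top a|$ and no remainder.

In case (ii), pick a point in the relative interior of $\Xi$ where $c$ and $v$ are independent. Choose $a$ and $a'$ such that $c^\top a=v^\top a'=1$ and $c^\top a'=v^\top a=0$ at this point. On a small cube $T$ around it we have $c^\top a>0$, and the ratio $\omega=c^\top a'/c^\top a$ satisfies $v^\top a'-\omega\,v^\top a\ge1/2$. Extend $\omega$ smoothly from $T$ to $\mathbb R^s$, and set
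$$\varphi_\sigma=\tfrac12u^2-u\,\omega(\zeta)+K'\zeta^\top\zeta-\kappa r^{-2}\sin(ru)\,\Theta_\sigma(\zeta).$$
For a large constant $K'$, the Hessian of the first three terms dominates half the identity on $[-1,1]\times Z$. The Hessian of the last term is $O(\kappa)$, uniformly in $r$ and $\sigma$. Thus $\varphi_\sigma$ is strictly convex.

Let $f_0$ be the leader's cost for $\kappa=0$, in which case the follower chooses $u=0$ on $T$. Outside $T$ we have $f_\sigma=f_0$. On $T$ the follower minimizes $\frac12u^2-\kappa r^{-2}\sin(ru)\Theta_\sigma$. The minimizer is interior and satisfies $ru=\kappa\cos(ru)\Theta_\sigma$. Hence $|ru|\le1$ and $\cos(ru)\ge1/2$. Moreover,
$$f_\sigma-f_0=u\,(v^\top a'-\omega\,v^\top a)+O(r^{-2}).$$
This is (6.3) with $w_\sigma\ge\kappa/4$.

In case (iii), there is an $a'$ with $C^\top a'=0$ and $V^\top a'\ne0$. After a change of sign, $v^\top a'>0$ on some closed cube $T$. Take any $a$ with $C^\top a\ne0$, and set
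$$\varphi_\sigma=\delta\,(u-\Theta_\sigma(\zeta))^2+\zeta^\top\zeta.$$
Its Hessian is a positive semidefinite rank-one matrix plus a matrix whose only non-zero block is the $\zeta$-block $2\,\mathrm{Id}-2\delta(u-\Theta_\sigma)\nabla^2\Theta_\sigma$. Thus $\varphi_\sigma$ is convex for a small $\delta=\delta(r)\in(0,1)$. The follower chooses $u=\Theta_\sigma$, and (6.3) holds with $w_\sigma=v^\top a'$ and no remainder.

*Step 4: Lower bounds.* Let $r$ be the least integer with $r^s\ge2N+4$. By Step 2, there are polyhedral systems with almost surely unique responses whose leader costs $\hat f_\sigma$ are within $\epsilon/r$ of $f_\sigma$ in $L^1$. Merge them, and set $q_\sigma=-\mathbb E[\hat f_\sigma]$. Then $\min\mathcal P(\mathbb P)=0$. As before, a rescaling by a constant factor makes the instance admissible.

Given $\mathcal G$ with $\dim\mathcal G\le N$, apply Lemma 4.3 to the span of $\mathcal G$, $1$ and $f_0$. The function $\rho-\underline\rho\,\Theta_\theta$ is then the density of a distribution $\mathbb Q\in\mathcal M(\mathcal G)$. For large $r$, (6.3) yields
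$$\operatorname{gap}(I,\mathcal G)\ \ge\ -q_\sigma-\mathbb E_{\mathbb Q}[\hat f_\sigma]\ =\ \underline\rho\int\Theta_\theta\hat f_\sigma\ \gtrsim\ \epsilon.$$
Since $r\asymp N^{1/s}$, all three lower bounds follow. ■

We can now answer the first half of our question. The same criterion also decides when optimism and pessimism always agree.

**Corollary 6.2** (Range Criterion). *For $C,V\ne0$ the following are equivalent.*

*(a) Condition (R) holds.*

*(b) For some sequence of liftings, $\min\mathcal{LP}^u-\min\mathcal{LO}^l\to0$ uniformly over all admissible instances.*

*(c) The same holds uniformly over all unambiguous instances.*

*(d) Every admissible instance satisfies $\min\mathcal O=\min\mathcal P$.*

*Proof.* Theorem 4.2 shows that (a) implies (b), which clearly implies (c) and (d). If (a) fails, then (c) fails by Theorem 6.1(iii). Moreover, there is a small vector $a'$ with $C^\top a'=0$ and $V^\top a'\ne0$. The instance with $Y_x(\xi)=[-a',a']$ has $\min\mathcal P-\min\mathcal O=2\,\mathbb E|v^\top a'|>0$, so (d) fails as well. ■

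The instances in the proof of Theorem 6.1 are large. Without (R), small instances can also defeat all liftings of moderate dimension. The next example uses repeated folding, an idea familiar from [1] that also underlies the #P-hardness of exact recourse evaluation with one random parameter [2].

**Proposition 6.3** (Exponential Liftings). *Let $\zeta$ be uniform on $[0,1]$. For every $d\geq 1$ there is an unambiguous instance with deterministic cost vectors, $d$ binary variables, $d+1$ follower variables, $3(d+1)$ follower constraints and optimal value $1/2$, for which every lifting with $\min\mathcal{LO}^l\ge2/5$ has dimension $N\ge2^{d/2-7}$.*

The proof is given in Appendix A. In contrast, if (R) holds with bounded $\|M\|$, then Theorem 4.2 achieves any fixed accuracy with a dimension that does not grow with the instance.

## 7. Conclusion.

Under Assumptions 1 and 2, whether decision rules for a stochastic bilevel program can be chosen independently of the constraints is a question of linear algebra. For non-zero cost matrices this is possible exactly when the range of the leader's matrix lies in that of the follower's. The bounds of [16] then converge at least at the cube root of the single-level rate, and in general no faster. Local multipliers improve the cube root to a square root, up to logarithms. No moment-based method does better unless the players' cost vectors are always parallel.

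Our estimates are designed for few random parameters and arbitrarily large follower problems, as the required dimension grows exponentially with $s$. We have not determined the correct power of the logarithm in Theorem 6.1(ii), and we have not tested local multipliers numerically.

## Appendix A. Proofs.

*Proof of Proposition 2.1.* As in [16], we take the linearization constants in the MILPs large enough to be exact. The formula for $\mathcal{LP}^u$ is problem (4.4) of [16] solved in lifted linear decision rules.

For $\mathcal{LO}^l$, write $C$, $V$ and $B_x$ for the lifted matrices $CR$, $VR$ and $B_xR$. Let $\Omega=\mathbb E[LL^\top]\succ0$, let $\Xi'=\{\xi':W\xi'\ge h\}$ be described as in [16], and set $\widetilde W=W-h\mathbf e_1^\top$. By the proof of [16, Theorem 4.3], the second-stage part of $\mathcal{LO}^l$ at a fixed $x$ is the feasible linear program
$$\min_Y\big\{\operatorname{Tr}(\Omega V^\top Y):\ \operatorname{Tr}(\Omega C^\top Y)\le z^u(x),\ \widetilde W\Omega(B_x-AY)^\top\ge0\big\},$$
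where $z^u(x)$ is the least value of $\mathbb E[c^\top y]$ over rules that are feasible on $\Xi'$. As $\Omega$ is invertible, its dual is
$$\max_{\lambda\ge0,\ \Gamma\ge0}\big\{-\operatorname{Tr}(\Omega B_x^\top P)-\lambda z^u(x):\ P=\Gamma\widetilde W,\ A^\top P+\lambda C=-V\big\}.$$

The polytope $\Xi'$ is not a singleton, so $\{\xi':\widetilde W\xi'\ge0\}$ is the cone that it generates. By Farkas' lemma, $P=\Gamma\widetilde W$ for some $\Gamma\ge0$ if and only if $P\xi'\ge0$ on $\Xi'$. Moreover, $\lambda z^u(x)$ is the least value of $\mathbb E[c^\top y]$ subject to $AY\xi'\le\lambda B_x\xi'$ on $\Xi'$. The dual value is therefore $-U_x(-V)$. If $z^u(x)=\infty$, the constraint involving it is void, and $\lambda=0$ in both problems. This proves (i).

For (ii), note that $y(\xi)/\lambda\in Y_x(\xi)$ if $\lambda>0$. If $\lambda=0$, then $y(\xi)=0$ because $Y_x(\xi)$ is non-empty and bounded. In both cases $c^\top y\ge\lambda z_x$. Finally, every $y'\in Y_x(\xi)$ satisfies $b_x^\top p\ge p^\top Ay'=(v-\lambda c)^\top y'$. The last inequality in (2.2) follows by restricting $y'$ to optimal responses. ■

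*Proof of Proposition 6.3.* Let $\mathcal X=\{0,1\}^d\setminus\{0\}$ and $q=0$. Set $j_x=\sum_i2^{i-1}x_i$ and $y_0=2^{-d}j_x\zeta\in[0,1]$. The follower minimizes $\sum_{i=1}^{d+1}5^{-i}y_i$ subject to
$$|2y_{i-1}-1|\le y_i\le1,\qquad i=1,\dots,d+1,$$
and the leader pays $y_{d+1}$. Assumption 2 holds.

Let $y^*$ be the feasible point at which all lower bounds are tight. By induction, $y_i^*=1-2\operatorname{dist}(2^{i-1}y_0,\mathbb Z)$. If a feasible $y$ has slacks $\delta_i=y_i-|2y_{i-1}-1|\ge0$, then another induction gives $|y_i-y_i^*-\delta_i|\le\sum_{l<i}2^{i-l}\delta_l$. The excess cost of $y$ is thus at least
$$\sum_l5^{-l}\delta_l\Big(1-\sum_{i\ge1}(2/5)^i\Big)=\frac13\sum_l5^{-l}\delta_l.$$
Hence $y^*$ is the unique response, and $f_x(\zeta)=1-2\operatorname{dist}(j_x\zeta,\mathbb Z)$. This function has mean $1/2$, and $\int_0^1f_x\cos(2\pi j_x\zeta)\,d\zeta=2/\pi^2>1/5$.

Suppose that $\min\mathcal{LO}^l\ge2/5$. Let $\mathcal G$ be the span of all $L_i$ and $\zeta L_i$, and set $m=\dim\mathcal G\le2N$. By Proposition 2.1, for each $x$ there is a $g_x\in\mathcal G$ with $g_x\le f_x$ and $\mathbb E[g_x]\ge2/5$. Thus $\|f_x-g_x\|_{L^1}\le1/10$ and $\|g_x\|_{L^1}\le1$.

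By Auerbach's lemma, $\mathcal G$ has a basis $\phi_1,\dots,\phi_m$ of $L^1$-unit vectors whose coordinate functionals have norm 1. Hence $|g_x|\le\sum_i|\phi_i|$ for all $x$. By Markov's inequality, the set $S=\{\sum_i|\phi_i|\le20m\}$ has measure at least $19/20$. It follows that
$$\int_Sg_x^2\le20m\qquad\text{and}\qquad\int_Sg_x\cos(2\pi j_x\zeta)\ge\frac15-\frac1{20}-\frac1{10}=\frac1{20}.$$

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\{g\mathbf 1_S:g\in\mathcal G\}$. By the Cauchy–Schwarz inequality, each of the $2^d-1$ orthonormal functions $\sqrt2\cos(2\pi j_x\zeta)$ has a projection with squared norm at least $1/(4000m)$. These squared norms sum to at most $\operatorname{Tr}\Pi\le m$. Therefore $2^d\le4000m^2+1\le2^{14}N^2$. ■
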